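# A Short Proof of the Criterion for Recovering Conditional Distributions from Selection Bias

Claude

*Autonomous unpublished manuscript*

## Appendix 1 (background)

We work with causal models in the sense of (Pearl 2000). Let $G_s$ be a finite directed acyclic graph on $V\cup\{S\}$, where the binary variable $S$ equals $1$ when a unit is sampled. Let $X,Y\subseteq V$ be disjoint. A distribution is *compatible* with $G_s$ if it is a product of conditional distributions, one for each node given its parents. A factor may ignore some of the parents. Paths, cycles, trees and connectivity disregard the directions of arrows unless we say otherwise.

**Definition 1** (d-separation (Pearl 1988)). *An interior node of a path is a* collider *if both of its edges on the path point into it. The path is* open *given $X$ if no node of $X$ emits an arrow of the path and every collider has a directed path, possibly of length zero, to $X$. We write $(S\perp\!\!\!\perp Y\mid X)$ when no open path joins $S$ to a node of $Y$.*

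**Definition 2** (s-recoverability (Bareinboim, Tian, and Pearl 2014)). *$P(y|x)$ is* s-recoverable *from $G_s$ if any two compatible distributions with $P_1(v|S=1)=P_2(v|S=1)>0$ for all $v$ also satisfy $P_1(y|x)=P_2(y|x)$.*

The only result we quote is the soundness of d-separation (Verma and Pearl 1988): if $(S\perp\!\!\!\perp Y\mid X)$, then $S$ and $Y$ are independent given $X$ in every compatible distribution. It is used only in the easy direction.

Bareinboim, Tian, and Pearl (2014, Theorem 1) showed that $P(y|x)$ is s-recoverable exactly when $(S\perp\!\!\!\perp Y\mid X)$. Their proof of necessity treats four shapes of open path. It uses powers of transition matrices, a reversal of arrows and several numerical parametrizations, and it only outlines the extension to paths with several colliders. We keep their idea of taking the selected population of one model as the whole population of a second. We replace the case analysis by a single model, in which the required dependence follows by multiplying the structural equations together.

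Several ingredients have precedents. The tree in the lemma below is due to Geiger and Pearl (1988), who obtain it by rerouting a path with the fewest colliders; see also (Meek 1995, Lemma 9). We obtain it by deleting one edge from each cycle, using the view of d-connection as ordinary connectivity found in (Darwiche 2009, Ch. 4). Geiger and Pearl establish dependence on the tree through Gaussian determinants, and Meek through weak transitivity. We use parity, a familiar device in nonidentifiability proofs (e.g., Shpitser and Pearl 2006). Recent related work builds deterministic models along open paths (Zhang et al. 2026) and extends elementary nonidentifiability constructions to larger problems (arXiv:2612.11242). None of these results is assumed.

Dependence alone does not prove the theorem, because the second model must also be compatible with $G_s$. This can fail: in $A\to S\leftarrow B$, selection generally makes $A$ and $B$ dependent. In our model the ancestors of $S$ form a chain, which makes compatibility easy to verify.

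## Appendix 2 (proofs)

**Lemma.** *Suppose that a path open given $X$ joins $S$ to a node $Y$. Then $G_s$ contains a tree $T$ made of*

1. *a path $p$ from $S$ to $Y$, with colliders $C_1,\dots,C_k$ in this order ($k\ge0$), and*
2. *pairwise disjoint directed paths $q_i$ from $C_i$ to nodes $X_i\in X$, possibly of length zero, where $q_i$ meets $p$ only at $C_i$.*

*Moreover, $X_1,\dots,X_k$ are the only nodes of $X$ in $T$.*

*Proof.* Take an open path and add a shortest directed path from each of its colliders to $X$. However these paths overlap, their union $H$ has three properties:

- (a) $H$ is connected and contains $S$ and $Y$;
- (b) no node of $X$ emits an arrow in $H$;
- (c) every node of $H$ outside $X\cup\{S,Y\}$ emits an arrow in $H$.

If $H$ has a cycle, the earliest node of that cycle in a topological order emits both of its edges on the cycle. Deleting one of the two preserves (a)–(c). So we may assume that $H$ is a tree.

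Let $p$ be the path from $S$ to $Y$ in $H$. Form $q_i$ by starting at the collider $C_i$ and following arrows of $H$ for as long as possible. It cannot start along $p$, and returning to $p$ or meeting another $q_j$ would close a cycle. Its last node is therefore neither $S$ nor $Y$, and lies in $X$ by (c). Every node of $T$ other than these last nodes is $S$, is $Y$, or emits an arrow, and so lies outside $X$ by (b). □

**Theorem 1** (Bareinboim, Tian, and Pearl 2014). *The condition $(S\perp\!\!\!\perp Y\mid X)$ is necessary and sufficient for $P(y|x)$ to be s-recoverable from $G_s$.*

*Proof.* (sufficiency) Soundness gives $P(y|x)=P(y|x,S=1)$, which is determined by $P(v|S=1)$.

(necessity) Suppose that an open path joins $S$ to a node of $Y$. Distributions that differ on a marginal are different, so we may assume that $Y$ is this single node. Take $T$ from the lemma, and let all variables have values $\pm1$.

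Define $P_1$ as follows. The nodes outside $T$ and the nodes with no parent in $T$ are independent fair signs. Every other node $W$ is

$$W=N_W\cdot(\text{product of the parents of }W\text{ in }T),\tag{1}$$

where the noises $N_W$ are further independent signs, each with mean $1/2$. This distribution is strictly positive and compatible with $G_s$. Define

$$P_2(v,s)=\tfrac12\,P_1(v|S=1),\tag{2}$$

so that $P_2(v|S=1)=P_1(v|S=1)>0$. It remains to check that the two distributions disagree on the target and that $P_2$ is compatible.

*Disagreement.* The colliders cut $p$ into $k+1$ segments. In each segment all arrows point away from one node. Call these nodes $R_0,\dots,R_k$, starting from the end at $S$; possibly $R_0=S$ or $R_k=Y$. They are exactly the nodes with no parent in $T$. Unwinding (1) gives

$$S=R_0M_0,\qquad X_i=R_{i-1}R_iM_i\quad(1\le i\le k),\qquad Y=R_kM_{k+1},\tag{3}$$

where each $M_j$ is a product of noises. Every $R_i$ occurs twice on the right-hand sides, so multiplying the equations yields

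$$Y=S\,X_1\cdots X_k\,M,$$

where $M$ is a product of some number $m$ of distinct noises. Thus $M$ has mean $2^{-m}$.

For any fixed values of the noises, (3) maps $(R_0,\dots,R_k)$ bijectively to $(S,X_1,\dots,X_k)$, since we can solve for $R_0,R_1,\dots$ in turn. The other members of $X$ are fair signs outside $T$. Hence $(S,X)$ is uniformly distributed and independent of $M$, and

$$P_1(y|x,s)=\tfrac12\left(1+2^{-m}\,y\,s\,x_1\cdots x_k\right).$$

Averaging over $s$ gives $P_1(y|x)$, and setting $s=1$ gives $P_2(y|x)$:

$$P_1(y|x)=\tfrac12\ \ne\ \tfrac12\left(1+2^{-m}\,y\,x_1\cdots x_k\right)=P_2(y|x).\tag{4}$$

*Compatibility.* Let $R_0=A_0\to\cdots\to A_r=S$, with $r\ge0$, be the part of $p$ between $R_0$ and $S$, and let $A$ be its set of nodes. Under $P_1$ these nodes form a Markov chain, and their factors multiply to their joint distribution. Therefore

$$\begin{aligned}
P_1(v|S=1)&=P_1(a_0,\dots,a_{r-1}|S=1)\prod_{W\notin A}P_1(w|pa_w)\\
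&=\prod_{i=0}^{r-1}P_1(a_i|a_{i-1},S=1)\prod_{W\notin A}P_1(w|pa_w).
\end{aligned}\tag{5}$$

Here $a_{-1}$ is omitted, and $pa_w$ lists the values of the parents of $W$ in $T$, with $S$ set to $1$ if it is among them. The second line is the chain rule, since $(A_i,S)$ is independent of $A_0,\dots,A_{i-2}$ given $A_{i-1}$. Equation (5) has one conditional distribution for each node of $V$, depending only on parents of that node in $G_s$. With the factor $1/2$ for $S$, it shows that $P_2$ is compatible with $G_s$. □

**Remark 1.** The proof covers semi-Markovian models. Draw each latent variable as a node and apply the proof to the resulting graph. The two models agree given $S=1$ on all variables, and hence on the observed ones. Sufficiency is unchanged, as it involves only $X$ and $Y$.

**Remark 2.** The variables of $V$ may have any prescribed finite domains with at least two values each. Split each domain into two nonempty classes labelled $\pm1$. In both models, generate a node's label from its parents' labels as above, and then choose its value uniformly within the class. This preserves compatibility, positivity, agreement given $S=1$ and disagreement on the target. Permuting the values of each variable, in the same way in both models, moves the disagreement to any prescribed pair $(x,y)$.

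## Appendix 3 (algorithm)

The proof gives a procedure that returns either the recovery formula or a counterexample. We state it for a single node $Y$.

**Procedure Recover-or-Refute**$(G_s,X,Y)$

1. Keep only $X\cup\{S,Y\}$ and their ancestors, and delete the arrows emitted by $X$. Let $H$ be the connected component of $S$.
2. If $Y\notin H$, return $P(y|x)=P(y|x,S=1)$.
3. While $H$ has a cycle, delete one of the two cycle edges at its topologically earliest node.
4. Extract $T$ from $H$ as in the lemma, and return the models (1) and (2).

The union of paths that starts the proof of the lemma survives step 1, so step 2 returns only when there is no open path. Otherwise $H$ satisfies (a)–(c), which is all that the rest of the argument uses.

For example, take $S\leftarrow Z\to X\leftarrow L\to Y$, the graph of Subcase 3b in the original proof. In $P_1$, the nodes $Z$ and $L$ are fair signs, and $S=ZN_S$, $X=ZLN_X$, $Y=LN_Y$. The model $P_2$ differs only in that $S$ is an independent fair sign and $P_2(Z=1)=3/4$. The selected data have the same distribution in both models, yet $P(Y=1|X=1)$ is $1/2$ in the first and $9/16$ in the second.
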